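# Computing the floating body of every linear mixture of independent sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Halfspace (Tukey) depth and its level sets, the floating bodies, are hard to compute in high dimension. Anderson and Rademacher gave efficient algorithms for families of distributions whose directional quantiles are convex. We show that independence can take the place of convexity. Let $X=AS$, where $A$ is an unknown invertible matrix and $S$ has independent coordinates. The depth of every point can be approximated from samples of $X$, to any fixed additive error, in polynomial time. Nothing is assumed about the laws of the coordinates or the conditioning of $A$.

The main step is to learn $X$, with error $\epsilon$ on every halfspace, by a distribution of the same form in time $(n/\epsilon)^{O(1/\epsilon^2)}$, even when $A$ is not identifiable. This exponent matches a statistical query lower bound. Unless P = NP, depth cannot be approximated in time polynomial in $1/\epsilon$, and it has no nontrivial efficient approximation for general symmetric $\alpha$-stable distributions with $\alpha<1$.

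## 1 Introduction

The halfspace depth [Tuk75] of a point $x$ with respect to a random vector $X\in\mathbb R^n$ is
$$\mathrm{HD}(x;X)=\inf\{P(X\in H): H\text{ a closed halfspace containing }x\}.$$
It extends the notion of rank to multivariate data. It is affine invariant and makes sense for every distribution, however skewed or heavy-tailed. Its main drawback is computational. Finding the depth in a finite sample is NP-hard [JP78], and the usual heuristic of trying random directions can require exponentially many of them [BLO23].

Anderson and Rademacher [AR19] asked for which distributions this difficulty disappears. Their answer rests on convexity of the quantiles of $\langle X,\theta\rangle$ as a function of $\theta$. It covers symmetric log-concave distributions and linear images of iid symmetric $\alpha$-stable variables with $\alpha\ge1$. Their motivating example is the model of Independent Component Analysis (ICA), but within that model convexity is exceptional. It fails for stable sources with $\alpha<1$, and in general for skewed or discrete sources. Even for power-law sources, [AR19] computes the floating body of a stable limit, which is not that of the data. This paper treats all ICA models.

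**The floating body.** We use the following version of the convex floating body of [SW90].

**Definition 1.** *Let $Q_q(V)=\inf\{t:P(V\le t)\ge q\}$. The floating body of $X$ at level $q\in(0,1)$ is $\Phi_qX=\bigcap_{\theta\ne0}\{x:\langle x,\theta\rangle\le Q_q(\langle X,\theta\rangle)\}$.*

Directly from the definitions,
$$\{x:\mathrm{HD}(x;X)>1-q\}\subseteq\Phi_qX\subseteq\{x:\mathrm{HD}(x;X)\ge1-q\}.\tag{1}$$

**Definition 2.** *An* ICA model *is a random vector $X=AS$, where $A\in\mathbb R^{n\times n}$ is invertible and the* sources *$S_1,\dots,S_n$ are independent real random variables with arbitrary laws.*

**Our contributions.** The main result (Theorem 13) is a polynomial-time approximation scheme: *from samples of any ICA model, the depth of every point can be computed to within $\epsilon$ in time $(n/\epsilon)^{\mathrm{poly}(1/\epsilon)}$.* The bound depends on no parameter of the distribution. It yields a membership test that accepts $\Phi_{q-\epsilon}X$ and rejects every point outside $\Phi_{q+\epsilon}X$, as well as an approximate Tukey median (Corollary 14).

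The proof has two parts. Sections 3 and 4 approximate depth for an explicit product distribution. Sections 5 to 8 prove a learning theorem (Theorem 12): *in time $(n/\epsilon)^{O(1/\epsilon^2)}$ one can find an explicit ICA model that agrees with $X$ to within $\epsilon$ on every halfspace.* The empirical distribution is this accurate too, but it has lost the product structure that makes depth computable.

Section 9 shows that the shape of these results is forced:

- Statistical query algorithms need complexity $n^{\Omega(1/\epsilon^2)}$ to estimate the depth of one point (Theorem 15).
- Inverse polynomial accuracy is NP-hard, even for an explicit product distribution (Theorem 16).
- With more sources than dimensions, any nontrivial accuracy is NP-hard for symmetric $\alpha$-stable sources with $\alpha<1$ (Theorem 17). So for general stable laws, the convexity threshold $\alpha=1$ of [AR19] is the true computational threshold.

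Our algorithms are not practical, and they use uncorrupted samples. In the convex cases [AR19] has a better dependence on $\epsilon$, and it covers log-concave laws that are not ICA models.

Earlier efficient ICA algorithms do not give the learning theorem. Fourier PCA [GVX14] needs moment bounds and quantitative non-Gaussianity. The algorithm of [AGNR15] needs $1+\gamma$ moments or an orthogonal $A$. The distributional guarantee of [JKV23] concerns affine images of a cube. There are also two intrinsic obstacles. With nearly Gaussian sources, $A$ cannot be recovered. With atoms or very heavy tails, recovering $A$ to inverse polynomial accuracy is not enough, since a tiny error in a direction can change the probability of a halfspace by a constant.

We borrow several ideas. Whitening heavy-tailed data by its empirical covariance is studied in [CB05, AGNR17]. Diagonalizing Hessians of the logarithm of the characteristic function is due to [Yer00, GVX14]. Our refinement step is related to rank regression [Jae72] and to $l_1$ recovery of dictionary rows [SWW12]. For explicit product distributions, the closest work is [DDDMS14], which optimizes a halfspace probability for Bernoulli variables with parameters bounded away from zero. Related schemes for choosing a subset of variables either relax the threshold [LY13] or restrict the laws [De18]. From these papers we take the enumeration of a few important coordinates, Poisson approximation and dynamic programming. Splitting a sum into Gaussian and Poisson parts is classical [LeC65].

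## 2 Preliminaries

The letter $C$ denotes absolute constants, and $G$ is a standard Gaussian variable independent of everything else. We assume that $1/\epsilon\ge2$ is an integer. It is enough to prove error bounds $O(\epsilon)$ and then rescale $\epsilon$. Classical inequalities are collected in Appendix A.

**Probabilistic tools.** The *halfspace distance* is $d(X,Y)=\sup_H|P(X\in H)-P(Y\in H)|$, with the supremum over closed halfspaces. On the line it is the Kolmogorov distance. It does not increase under affine maps or addition of an independent vector. Hence the distance between two product laws is at most the sum of the distances between their marginals. Also $|\mathrm{HD}(x;X)-\mathrm{HD}(x;Y)|\le d(X,Y)$.

The concentration function of a real variable is $\mathcal L(V,r)=\sup_aP(a<V\le a+r)$. It is the same for $V$ and $-V$, vanishes at $r=0$, and is subadditive in $r$. It does not increase when an independent variable is added to $V$. If $V'$ is an independent copy of $V$, and $W$ is any variable on the same probability space, then
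$$\mathcal L(V,r)^2\le P(|V-V'|<r),\qquad d(V,W)\le P(|V-W|>r)+\mathcal L(V,r).\tag{2}$$

**Uniform convergence of empirical distributions.** With probability $1-\beta$, the empirical law of $m$ real samples is within Kolmogorov distance $\sqrt{\log(2/\beta)/(2m)}$ of the true law (the DKW inequality [Mas90]). On a class of sets of VC dimension $D$, the uniform error is at most $C\sqrt{(D\log m+\log(1/\beta))/m}$ [VC71]. Halfspaces in $\mathbb R^n$, and unions of two halfspaces, have VC dimension $O(n)$.

**Model of computation.** Samples are read exactly and we count operations on real numbers. We use elementary functions, Gaussian random numbers, symmetric eigendecomposition and linear programming as polynomial-time primitives. For rational inputs of at most $b$ bits, affine hulls, linear programs and Subroutine 1 can be computed exactly, and the other steps need only polynomially many bits of precision. The time bounds then hold in the bit model with an extra factor $\mathrm{poly}(b)$.

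Given $m$ affine functions on $\mathbb R^D$, one can list points realizing all their sign patterns in time $(m+D)^{O(D^2)}$. To do so, add the coordinate hyperplanes to the arrangement, and then the facets of a cube containing all its vertices in its interior. Take the centroids of all sets of at most $D+1$ vertices.

## 3 The role of independence

Let $Y_1,\dots,Y_n$ be independent and finitely supported, and put
$$\mathrm{OPT}=\max_\theta P(\langle\theta,Y\rangle>0)=1-\mathrm{HD}(0;Y).$$
The objective is not convex, and its maximizer may have entries of wildly different sizes. Independence provides a scale at which a small perturbation of the optimal linear form does no harm.

**Lemma 3.** *Suppose that $P(Y_i\ge0)\ge\epsilon$ and $P(Y_i\le0)\ge\epsilon$ for all $i$. Then there is $\theta^*$ with*
$$\sum_iE\min\{1,(\theta_i^*Y_i)^2\}\le\epsilon^{-3}\quad\text{and}\quad P(\langle\theta^*,Y\rangle>1)\ge\mathrm{OPT}-C\epsilon.$$

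*Proof.* Let $\theta$ be a maximizer and $g(c)=\sum_iE\min\{1,(c\theta_iY_i)^2\}$. We take $\theta^*=c\theta$. If $g\le\epsilon^{-3}$ everywhere, choose $c$ so large that every positive value of $c\langle\theta,Y\rangle$ exceeds 1.

Otherwise choose $c>0$ with $g(c)=\epsilon^{-3}$. Let $Z_i=\theta_i^*Y_i$ and let $Z_i'$ be an independent copy. Given $Z_i$, with probability at least $\epsilon$ we have $Z_iZ_i'\le0$, and then $|Z_i-Z_i'|\ge|Z_i|$. Hence $\sum_iE\min\{1,(Z_i-Z_i')^2\}\ge\epsilon^{-2}$. Theorem 18(a) gives $P(0<\sum Z_i\le1)\le C\epsilon$. □

The *small part* of a variable $Z$ is $Z\mathbb 1\{|Z|\le\epsilon\}$. Its *jump measure* is its law restricted to $\{|t|>\epsilon\}$, and its *jump probability* is the mass of that measure. For a finite measure $\nu$, let $\Pi_\nu$ be the sum of the points of a Poisson process with intensity $\nu$.

**Lemma 4.** *Let $Z_i$ be independent, with small parts $U_i$ and jump probabilities $p_i\le\epsilon^6$. Suppose that $\sum p_i\le2\epsilon^{-5}$ and $\sum EU_i^2\le2\epsilon^{-3}$. Let $\mu=\sum EU_i$ and $\sigma^2=\sum\mathrm{Var}\,U_i$, and let $\nu$ be the sum of the jump measures. Then there is a coupling with*
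$$P\Big(\Big|\sum Z_i-(\mu+\sigma G+\Pi_\nu)\Big|>\tfrac18\Big)\le C\epsilon.$$

*Proof.* Write $Z_i=(1-B_i)U_i^\circ+B_iJ_i$. Here $B_i$ is Bernoulli with mean $p_i$, the variables $U_i^\circ$ and $J_i$ have the laws of $Z_i$ given $|Z_i|\le\epsilon$ and given $|Z_i|>\epsilon$, and all are independent. Let $B_i'$ be an independent copy of $B_i$. Then $U_i'=(1-B_i')U_i^\circ$ has the law of $U_i$ and is independent of $B_iJ_i$.

The differences $Z_i-U_i'-B_iJ_i=(B_i'-B_i)U_i^\circ$ are independent and centered. Their sum has variance $2\sum p_iEU_i^2\le4\epsilon^3$. By Theorem 18(b), $\sum U_i'$ can be coupled with $\mu+\sigma G$ at expected distance at most $C\epsilon$. By Theorem 18(c), $\sum B_iJ_i$ can be coupled independently to equal $\Pi_\nu$ except with probability $\sum p_i^2\le2\epsilon$. Markov's inequality completes the proof. □

## 4 Depth estimation for product distributions

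Lemma 4 describes most of the optimal linear form by quantities that add over coordinates. We cannot round the locations of the jumps to a fixed grid, because large jumps may cancel exactly. We round them to quantiles of the jump measure instead, and treat those quantiles as unknown real parameters.

Fix $F\subseteq[n]$ and an integer $L$. A parameter is a pair $(a,t)\in\mathbb R^F\times\mathbb R^L$. Its *marks* are $t_1,\dots,t_L$ and the constants $j\epsilon/n$ for integers $|j|\le n$. The *breakpoints* of coordinate $i$ are 0 and the ratios of a mark to a nonzero atom of $Y_i$. Let $\mathcal A(F,L)$ consist of the following affine functions of $(a,t)$:

1. differences of two marks, and differences of two breakpoints of the same coordinate;
2. the functions $\sum_{i\in F}a_iy_i+\sum_lk_lt_l-g$, where $y_i$ is an atom of $Y_i$, the $k_l$ are nonnegative integers with sum at most $\epsilon^{-6}$, and $g\in\frac18\mathbb Z$ satisfies $|g|\le n+\epsilon^{-2}+1$.

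Call $(a,t)$ *admissible* if $t$ is strictly increasing, all $|t_l|\ge\epsilon$, and both $\pm\epsilon$ occur in $t$. This depends only on the sign pattern of $\mathcal A(F,L)$. An admissible $t$ divides $\{u:|u|>\epsilon\}$ into at most $2L$ *cells*, namely single points $t_l$ and open intervals, which we call *gaps*. The *signature* of a variable with small part $U$ lists $EU$, $\mathrm{Var}\,U$, $EU^2$ and the probabilities of the cells.

**Subroutine 1** Depth for a product distribution

**Input:** The laws of $Y_1,\dots,Y_n$, accuracy $\epsilon$.
**Output:** A direction $\theta\neq0$ and an estimate of $P(\langle\theta,Y\rangle>0)$.

1. Start a list with the vectors $\pm e_i$. For all $|F|\le\epsilon^{-11}$ and $L\le\epsilon^{-6}+2$, and one parameter $(a,t)$ for each admissible sign pattern of $\mathcal A(F,L)$, do steps 2 and 3.
2. For each $i\notin F$ form a menu from its breakpoints, the midpoints of consecutive breakpoints, and one number beyond each end. Keep the entries $c$ for which $cY_i$ has jump probability at most $\epsilon^6$. Round the signature of each such $cY_i$ down to multiples of $\epsilon^2/(nL)$.
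3. By dynamic programming over $i\notin F$, find one selection $(\theta_i)_{i\notin F}$ from the menus for each attainable sum of rounded signatures. Complete it by $\theta_F=a$ and add it to the list.
4. Estimate $P(\langle\theta,Y\rangle>0)$ to within $\epsilon$ for each nonzero listed $\theta$. Return the best.

**Theorem 5** (Correctness of Subroutine 1)**.** *Let $S$ have independent coordinates with given laws, each with at most $m$ atoms, and let $x\in\mathbb R^n$. In deterministic time $(nm/\epsilon)^{\mathrm{poly}(1/\epsilon)}$ one can find a closed halfspace $H\ni x$ with $P(S\in H)\le\mathrm{HD}(x;S)+\epsilon$, and compute $P(S\in H)$ to within $\epsilon$.*

*Proof.* Run Subroutine 1 on $Y=S-x$ and return $H=\{y:\langle\theta,y-x\rangle\le0\}$.

Each arrangement has dimension $\mathrm{poly}(1/\epsilon)$ and $(nm/\epsilon)^{\mathrm{poly}(1/\epsilon)}$ functions. Signatures lie in $[-1,1]^{2L+3}$, so step 3 has $(n/\epsilon)^{O(L)}$ states. For step 4, add the variables $\theta_iY_i$ one at a time. After each addition, replace the law of the partial sum by one on $n/\epsilon$ of its quantiles, at a cost of $\epsilon/n$ in Kolmogorov distance. This proves the time bound.

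It remains to show that the list contains a vector of value $\mathrm{OPT}-O(\epsilon)$. If the hypothesis of Lemma 3 fails, some $\pm e_i$ has value greater than $1-\epsilon$. Otherwise take $\theta^*$ from that lemma.

*The reference parameter.* The jump probabilities of the variables $\theta_i^*Y_i$ sum to at most $\epsilon^{-5}$. Let $F$ index those exceeding $\epsilon^6$, so that $|F|\le\epsilon^{-11}$, and let $a^*=\theta_F^*$. Lemma 4 applies to the other coordinates and gives $\mu^*,\sigma^*,\nu^*$. Let $t^*$ list $\pm\epsilon$ and the distinct quantiles of $\nu^*$ at the masses $\epsilon,2\epsilon,\dots$. Then $L\le\epsilon^{-6}+2$, and every gap has $\nu^*$-mass at most $\epsilon$.

*The listed vector.* Let $(a,t)$ be the enumerated parameter with the sign pattern of $(a^*,t^*)$. The breakpoints of each $i\notin F$ have the same order, including ties, at both parameters. Choose the menu entry $c_i$ whose position among the breakpoints at $t$ is that of $\theta_i^*$ at $t^*$. For every atom $y$, the numbers $c_iy$ and $\theta_i^*y$ then have the same position among the respective marks. Thus $c_iY_i$ and $\theta_i^*Y_i$ give equal probabilities to corresponding cells, so $c_i$ is kept in step 2. Their small parts differ pointwise by at most $\epsilon/n$.

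Step 3 lists a vector $\theta$ whose total signature is within $\epsilon^2/L$ of that of $(c_i)$ in each entry. Lemma 4 therefore applies to $(\theta_iY_i)_{i\notin F}$, and gives $\mu,\sigma,\nu$ with
$$|\mu-\mu^*|\le2\epsilon,\qquad|\sigma-\sigma^*|^2\le|\sigma^2-\sigma^{*2}|\le5\epsilon^2.$$
The cell masses of $\nu$ and $\nu^*$ differ by at most $2\epsilon^2$ in total.

*Comparison.* Move the $\nu$-mass of each gap to its endpoint nearer the origin. This replaces $\Pi_\nu$ by $\sum t_lK_l$, with independent Poisson variables $K_l$. If $\nu$ has total mass $\Lambda>0$, the law of one jump moves by at most $2\epsilon/\Lambda$ in Kolmogorov distance, and the expected number of jumps is $\Lambda$. So $d(\Pi_\nu,\sum t_lK_l)\le2\epsilon$. Define $K_l^*$ from $\nu^*$ in the same way. Up to an error $O(\epsilon)$ in each line,
$$\begin{aligned}
P(\langle\theta^*,Y\rangle>1)&\le P\big(\langle a^*,Y_F\rangle+\textstyle\sum t_l^*K_l^*+\mu^*+\sigma^*G>\frac78\big)\\
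&\le P\big(\langle a,Y_F\rangle+\textstyle\sum t_lK_l^*+\mu^*+\sigma^*G>\frac34\big)\\
&\le P\big(\langle a,Y_F\rangle+\textstyle\sum t_lK_l+\mu+\sigma G>\frac58\big)\\
&\le P\big(\langle\theta,Y\rangle>\tfrac12\big).
\end{aligned}$$
The first and last lines use Lemma 4 and the rounding of jumps. The third uses the closeness of $\mu$, $\sigma$ and the Poisson means to their starred versions.

For the second line, outside an event of probability $2\epsilon$ we have $\sum K_l^*\le\epsilon^{-6}$ and $|\mu^*+\sigma^*G|\le n+\epsilon^{-2}$. Let $g$ be $\frac78-\mu^*-\sigma^*G$ rounded down to a multiple of $\frac18$. The event in the first line implies $\langle a^*,Y_F\rangle+\sum t_l^*K_l^*>g$. By the second group of functions in $\mathcal A(F,L)$, the same inequality holds at $(a,t)$. This implies the event in the second line.

By Lemma 3, $\theta$ has value at least $\mathrm{OPT}-O(\epsilon)$. □

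## 5 Normalization of arbitrary sources

We now turn to learning an unknown ICA model $X=AS$. In Sections 5 to 8 we put
$$k=\epsilon^{-2},\qquad N=(n/\epsilon)^{C_0k},$$
where $C_0$ is a large absolute integer. We write $a\lesssim b$ if $a\le(n\epsilon^{-1}\log N)^Cb$ with $C$ independent of $C_0$. For large $C_0$, each such hidden factor is less than $N^{0.001}$.

*With high probability* means with probability at least $1-10^{-3}$. We make fewer than a hundred such assertions, so all of them hold together with probability at least $9/10$. The notation $\lesssim$ absorbs the losses from Markov's inequality and from union bounds over pairs of coordinates.

Draw a first batch of $N$ samples. Set aside the sources that are constant on this batch. Standardize each remaining source by its *empirical* mean and standard deviation, and call the resulting vector $Z$. We write $Z^{(1)},\dots,Z^{(N)}$ for the batch and $\hat E$ for the average over it. Thus $\hat EZ_i=0$ and $\hat EZ_i^2=1$, whatever the tails of $S_i$.

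Conditionally on the empirical laws of the individual sources, the sequences $(Z_i^{(j)})_{j\le N}$ are ordered independently and uniformly at random. This fact replaces all moment assumptions.

**Lemma 6.** *Condition on the empirical laws of the sources, and fix functions $f_i:\mathbb R\to\mathbb C$. Then*
$$E\Big|\hat E\prod_if_i(Z_i)-\prod_i\hat Ef_i(Z_i)\Big|\le\frac n{\sqrt{N-1}}\prod_i\big(\hat E|f_i(Z_i)|^2\big)^{1/2}.$$

*Proof.* If $a,b\in\mathbb C^N$ have sum zero and $\pi$ is a uniform permutation, expanding the square gives $E|\sum_ja_jb_{\pi(j)}|^2=\|a\|^2\|b\|^2/(N-1)$. Let $F_l=\prod_{i\le l}f_i(Z_i)$. Conditioning on the first $l-1$ orderings, we obtain
$$E\big|\hat EF_l-\hat EF_{l-1}\,\hat Ef_l\big|^2\le\frac{E\hat E|F_{l-1}|^2\;\hat E|f_l|^2}{N-1}=\frac{\prod_{i\le l}\hat E|f_i|^2}{N-1}.$$
Now telescope over $l$, using $|\hat Ef_i|^2\le\hat E|f_i|^2$. □

In parts 2 to 4 below, the batch is fixed and $Z,Z'$ are fresh independent samples with the same standardization.

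**Lemma 7.** *With high probability over the batch:*

1. *$\|\hat EZZ^T-I\|\lesssim N^{-1/2}$, and $|Z_i^{(j)}Z_l^{(j)}|\lesssim\sqrt N$ for all $j$ and all $i\ne l$.*
2. *Every source is within Kolmogorov distance $\lesssim N^{-1/2}$ of its empirical law.*
3. *$E\min\{\|Z\|,\sqrt N\}\lesssim1$.*
4. *$E\min\{|Z_i-Z_i'|,\sqrt N\}\gtrsim N^{-1/2}$ for all $i$.*

*Proof.* The first claim of part 1 follows from Lemma 6. The second holds because $\sum_j(Z_i^{(j)}Z_l^{(j)})^2$ has conditional expectation $N$. Part 2 is the DKW inequality. For part 3, integrate $P(|Z_i|>t)$ over $[0,\sqrt N]$, use part 2 and $\hat E|Z_i|\le1$, and sum over $i$.

For part 4, let $f(u)=E\min\{|S_i-S_i'|/u,1\}$. This function is continuous and nonincreasing on $u>0$, and it tends to zero. Let $T=\sum_j|S_i^{(j)}-S_i^{(1)}|$. The empirical standard deviation $\hat\sigma$ satisfies $\hat\sigma\sqrt N\le T$. If $T\ge u$, then $\sum_j\min\{|S_i^{(j)}-S_i^{(1)}|/u,1\}\ge1$. Hence $P(T\ge u)\le Nf(u)$.

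Put $\beta=1/(10^4nN)$ and $u_0=\inf\{u>0:f(u)<\beta\}$. Then $P(T>u_0)\le N\beta$. Outside this event, a source with $\hat\sigma>0$ has $f(\hat\sigma\sqrt N)\ge\beta$. The expectation in part 4 equals $\sqrt Nf(\hat\sigma\sqrt N)$. □

By part 1, the affine hull of the batch is exactly the set on which the sources we set aside take their observed values. By part 2, a fresh sample misses this hull with probability $\lesssim N^{-1/2}$. The algorithm discards such samples, which leaves the law of the other sources unchanged, and works inside the hull. We may therefore assume that no source was set aside. The parameters keep their original values, since $n$ is only used as an upper bound on the dimension.

## 6 Separation of the non-Gaussian sources

Put
$$M=N^{0.48},\qquad\eta=N^{-0.01},\qquad\kappa=N^{-0.4},\qquad s_0=1/(n\log N),$$
and let $\varphi_i(t)=\hat Ee^{\mathrm itZ_i}$.

**Definition 8.** *Source $i$ is* nearly Gaussian *if $|\varphi_i(t)-e^{-t^2/2}|\le\sqrt\eta$ for all $|t|\le s_0$. Let $\mathcal G$ be the set of these sources and $\mathcal I$ its complement.*

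Nearly Gaussian sources need not be separated from each other, because halfspaces cannot tell their joint law from a Gaussian.

**Lemma 9.** *Let $V$ be a linear form, with coefficient vector of unit length, in at most $n^2$ independent variables, each distributed as a fresh $Z_i$ for some $i\in\mathcal G$. Then $d(V,G)\le C\epsilon$.*

*Proof.* By Lemma 7(2) we may give each variable its empirical law instead. Then $EV^2=1$, and the characteristic function satisfies $|\varphi_V(t)-e^{-t^2/2}|\le n^2\sqrt\eta$ for $|t|\le s_0$.

Let $\lambda=s_0/(2k)$, $V_\lambda=\sin(\lambda V)/\lambda$ and $G_\lambda=\sin(\lambda G)/\lambda$. Expanding powers of the sine into exponentials gives, for $j\le2k$,
$$|EV_\lambda^j-EG_\lambda^j|\le n^2\sqrt\eta\,\lambda^{-2k}\le e^{-2k}.$$
The last step holds for large $C_0$, because $e/\lambda\le(n/\epsilon)^{C+\log_2C_0}$ while $\sqrt\eta=(n/\epsilon)^{-0.005C_0k}$.

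Since $|u-\sin u|\le u^2/2$, both $E|V-V_\lambda|$ and $E|G-G_\lambda|$ are at most $\lambda/2$. Also $EG_\lambda^{2k}\le(2k)!/(2^kk!)$. Taylor's formula applied to $V_\lambda$ and $G_\lambda$ now gives, for all real $t$,
$$|\varphi_V(t)-e^{-t^2/2}|\le\lambda|t|+e^{-2k}|t|e^{|t|}+\frac{2t^{2k}}{2^kk!}.$$
Apply Theorem 18(d) with $T=\sqrt k/2$. It gives
$$d(V,G)\le C\big(\lambda T+e^{-2k}Te^T+(e/8)^k+1/T\big)\le C/\sqrt k=C\epsilon.\qquad\square$$

**Subroutine 2** Approximate separation

**Input:** The first batch.
**Output:** An invertible affine map $X\mapsto V$.

1. Apply an affine map $X\mapsto W$ so that $\hat EW=0$ and $\hat EWW^T=I$.
2. For each scale $s=s_02^{-a}$, $0\le a\le\lceil\log_2N\rceil$, draw $\lceil\eta^{-2}\rceil$ frequencies $u\sim\mathcal N(0,s^2I)$. At each of them compute the matrix $-\nabla_u^2\log\hat Ee^{\mathrm i\langle u,W\rangle}$.
3. Let $K_1,K_2,\dots$ be the real and imaginary parts of these matrices, together with $W^{(j)}W^{(j)T}/\|W^{(j)}\|^2$ for all $j$ with $\|W^{(j)}\|\ge M$.
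4. Form $K=\sum_r\gamma_rK_r$ with independent standard Gaussian $\gamma_r$. Let $V$ be the coordinate vector of $W$ in an orthonormal eigenbasis of $K$.

**Lemma 10** (Correctness of Subroutine 2)**.** *With high probability, after permuting the coordinates of $V$ and changing their signs,*
$$V=(I+\mathcal E)\zeta,\qquad\zeta=(Z_{\mathcal I},\,P_0Z_{\mathcal G}),$$
*where $P_0$ is an orthogonal matrix and $\|\mathcal E\|\le\kappa$.*

*Proof.* By Lemma 7(1), $W=BZ$ with $\|B-O\|\lesssim N^{-1/2}$ for some orthogonal $O$. Write $K_r=BK_r'B^T$. There are $\lesssim N^{0.02}$ frequencies and at most $nN/M^2=nN^{0.04}$ large samples.

*Step 1: the matrices $K_r'$ are nearly diagonal.* For a large sample, $K_r'=Z^{(j)}Z^{(j)T}/\|W^{(j)}\|^2$. By Lemma 7(1), its off-diagonal entries are $\lesssim\sqrt N/M^2=N^{-0.46}$.

For a frequency $u$, the matrix $K_r'$ is the real or imaginary part of
$$\Gamma(v)=\frac{\hat E\,ZZ^Te^{\mathrm i\langle v,Z\rangle}}{\hat Ee^{\mathrm i\langle v,Z\rangle}}-\frac{(\hat E\,Ze^{\mathrm i\langle v,Z\rangle})(\hat E\,Ze^{\mathrm i\langle v,Z\rangle})^T}{(\hat Ee^{\mathrm i\langle v,Z\rangle})^2},\qquad v=B^Tu.$$
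Given the batch, the law of $v$ is within total variation distance $\lesssim N^{-1/2}$ of $\mathcal N(0,s^2I)$. After a coupling that succeeds with high probability, we may take all the vectors $v$ to have exactly these laws, independently of each other and of the batch. With high probability they all have norm at most $1/2$.

Then $|\hat Ee^{\mathrm i\langle v,Z\rangle}|\ge1/2$, and every scalar average in $\Gamma(v)$ has modulus at most 1. The same is true if $\hat E$ is replaced by expectation under the product of the empirical marginals. On this range, the entries of $\Gamma(v)$ are bounded Lipschitz functions of the averages. Under the product law, $\Gamma(v)$ becomes $\mathrm{diag}(h_i(v_i))$, where $h_i=-(\log\varphi_i)''$. We have $|h_i|\le6$ on $[-1,1]$, and we set $h_i=1$ elsewhere.

The averages in an off-diagonal entry involve each $Z_i$ to a power at most one. By Lemma 6, their expected errors are $\lesssim N^{-1/2}$. So with high probability these entries are $\lesssim N^{-0.48}$ at all frequencies simultaneously. Summing over $r$ and using $\|B-O\|\lesssim N^{-1/2}$, we get with high probability
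$$O^TKO=D+\mathcal E_0,\qquad\|\mathcal E_0\|\lesssim N^{-0.42},\tag{3}$$
where $D$ is the diagonal part of $\sum\gamma_rK_r'$.

*Step 2: sources in $\mathcal I$ have isolated diagonal entries.* Call a pair $i\ne l$ *separated* if $|(K_r')_{ii}-(K_r')_{ll}|\ge\eta$ for some $r$. Then $D_{ii}-D_{ll}$ is conditionally Gaussian with standard deviation at least $\eta$. So with high probability $|D_{ii}-D_{ll}|\gtrsim\eta$ for all separated pairs. We claim that both members of any unseparated pair lie in $\mathcal G$.

Call $i$ *heavy* if $|Z_i^{(j)}|>2M$ for some $j$, and *light* otherwise. In the heavy case that sample is large, and its other coordinates are $\lesssim\sqrt N/M$. Its matrix separates $i$ from every other index.

For light $i$ we have $\hat EZ_i^4\le4M^2$. By Lemma 6, the averages in $\Gamma(v)_{ii}$ have expected errors $\lesssim M/\sqrt N=N^{-0.02}$. Let $i,l$ be light, and let $g,g'$ be independent standard Gaussians. Suppose that at some scale
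$$P\big(|h_i(sg)-h_l(sg')|>2\eta\big)>\eta.$$
Except with probability $e^{-1/\eta}$, some frequency then has $|h_i(v_i)-h_l(v_l)|>2\eta$. The first such frequency does not depend on the orderings of the batch. So we may apply the bound $\lesssim N^{-0.02}$ to that frequency alone. With high probability, every such pair is therefore separated by a real or an imaginary part.

Thus an unseparated pair is light and satisfies $E|h_i(sg)-h_l(sg')|\le14\eta$ at every scale. With $m_s=Eh_i(sg)$, the triangle inequality gives $E|h_i(sg)-m_s|\le28\eta$. The density of $sg/2$ is at most twice that of $sg$, so $|m_{s/2}-m_s|\le56\eta$. Moreover $h_i(0)=1$ and $\hat E|Z_i|^3\le2M$, so $|h_i(t)-1|\le CM|t|$. The smallest scale is at most $1/N$, and there $|m_s-1|\le\eta$.

Summing over the scales gives $E|h_i(s_0g)-1|\lesssim\eta$, and hence $\int_{-s_0}^{s_0}|h_i-1|\lesssim\eta$. Both $\log\varphi_i$ and its derivative vanish at 0. Integrating twice, we get $|\log\varphi_i(t)+t^2/2|\lesssim\eta$ for $|t|\le s_0$. So $i\in\mathcal G$, and likewise $l\in\mathcal G$.

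*Step 3: eigenvectors.* We have $V=P_1O^TW$, where $P_1$ is orthogonal and $P_1(D+\mathcal E_0)P_1^T=\mathrm{diag}(\lambda_a)$. Hence
$$|(P_1)_{al}|\,|D_{ll}-\lambda_a|\le\|\mathcal E_0\|\quad\text{for all }a,l.$$
For $i\in\mathcal I$, choose a row $a$ with $|(P_1)_{ai}|\ge n^{-1/2}$. By (3), $|D_{ii}-\lambda_a|\lesssim N^{-0.42}$. Step 2 then gives $|(P_1)_{al}|\lesssim N^{-0.41}$ for all $l\ne i$. So this row is within $\lesssim N^{-0.41}$ of $\pm e_i$. By orthogonality, the remaining rows are within $\lesssim N^{-0.41}$ of an orthonormal basis of $\mathbb R^{\mathcal G}$. Since $\|O^TB-I\|\lesssim N^{-1/2}$, the lemma follows. □

## 7 Refinement to quantile accuracy

The error in Lemma 10 is small compared with the empirical standard deviation of a source. It may still be arbitrarily large compared with the gaps between its quantiles. One linear program for each coordinate removes this error. Put
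$$R=\sqrt N,\qquad\tau=N^{-0.3},\qquad\delta=\epsilon/n,$$
$$\rho(v)=\frac R{R+\|v\|},\qquad\omega_i(v)=\rho(v)\Big(1-\frac{|v_i|}{\tau(1+\|v\|)}\Big)_+.$$
The first factor of $\omega_i$ bounds the influence of huge samples, since $\rho(v)\|v\|\le\min\{\|v\|,R\}$. The second selects a thin cone around the current estimate of the $i$th coordinate hyperplane. A tilde denotes the difference of two independent fresh copies, as in $\tilde V=V-V'$.

**Subroutine 3** Refinement

**Input:** $N^3$ independent copies of $\tilde V$.
**Output:** A linear map $V\mapsto Y$.

1. For each $i$, minimize the sample average of $\omega_i(\tilde V)|\langle w,\tilde V\rangle|$ subject to $w_i=1$ and $\|w-e_i\|_\infty\le3\kappa$.
2. With $w$ this minimizer, set $Y_i=\langle w,V\rangle$.

The map is invertible because it is close to the identity.

**Lemma 11** (Correctness of Subroutine 3)**.** *With high probability the output has the following properties for a fresh sample. For $i\in\mathcal G$ we have $P(|Y_i-\zeta_i|>\delta)\le\delta$. For $i\in\mathcal I$ there are numbers $c_i,m_i$ and $r_i\ge0$ with*
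$$P(|Y_i-c_iZ_i-m_i|>r_i)\le2\delta\quad\text{and}\quad\mathcal L(c_iZ_i,r_i)\le17\delta.$$

*Proof.* For $i\in\mathcal G$, the constraint on $w$ gives $|Y_i-\zeta_i|\lesssim\kappa\|Z\|$, and Lemma 7(3) applies.

Now let $i=1\in\mathcal I$ and write $\omega=\omega_1$. Let $w^*$ be the first row of $(I+\mathcal E)^{-1}$, scaled to have first entry 1. It is feasible, and $\langle w^*,V\rangle=cZ_1$ with $|c-1|\le3\kappa$. Let $w$ be the minimizer and $\Delta=w-w^*$. Write $Z_{-1}$ for the vector of the other sources. Since $\Delta_1=0$,
$$Y_1=(c+c')Z_1+\xi,\qquad\xi=\langle b,Z_{-1}\rangle,$$
where $|c'|\le\kappa\|\Delta\|$ and $\|\Delta\|/2\le\|b\|\le2\|\Delta\|$. We measure the error $\xi$ by
$$\Xi=E\,\rho(\tilde Z_{-1})|\tilde\xi|.$$

*Comparison with $\|\Delta\|$.* We claim that
$$N^{-1/2}\|\Delta\|\lesssim\Xi\lesssim\|\Delta\|\lesssim\kappa.\tag{4}$$
The upper bounds follow from Lemma 7(3) and the constraint on $w$. For the lower bound, the coordinates of $\tilde Z$ are independent and symmetric. Averaging over their signs gives $\Xi\ge|b_l|\,E\rho(\tilde Z_{-1})|\tilde Z_l|$ for each $l\ne1$. With probability at least $1/2$, independently of $\tilde Z_l$, the other coordinates have norm at most $R$. On that event $\rho(\tilde Z_{-1})|\tilde Z_l|\ge\frac13\min\{|\tilde Z_l|,R\}$. Now use Lemma 7(4) with the largest $|b_l|$.

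*The main estimate.* Let $s=Q_{\delta^4}(|\tilde Z_1|)$, so that $P(|\tilde Z_1|<s)\le\delta^4\le P(|\tilde Z_1|\le s)$. We show that
$$\Xi\le4s.\tag{5}$$
If $s>\tau/2$, this follows from (4). Assume $s\le\tau/2$, and consider
$$J=E\,\omega(\tilde\zeta)\big(|c\tilde Z_1+\tilde\xi|-|c\tilde Z_1|\big)=E\,\omega(\tilde\zeta)\big(|\tilde\xi|-c|\tilde Z_1|\big)_+.$$
The equality comes from averaging over the sign of $\tilde Z_1$. The event $|\tilde Z_1|\le s$ is independent of $\tilde Z_{-1}$, and on it $\omega(\tilde\zeta)\ge\rho(\tilde Z_{-1})/4$. Therefore
$$J\ge\tfrac14\delta^4(\Xi-2s).\tag{6}$$

On the other hand, let $f_w(v)=\omega(v)(|\langle w,v\rangle|-|\langle w^*,v\rangle|)$. By optimality, the sample average of $f_w(\tilde V)$ is at most zero. It differs from $J$ by three errors.

(a) *Sampling.* For $w\ne w^*$, the functions $f_w/\|w-w^*\|$ are bounded by $R$. Their superlevel sets are preimages of unions of two halfspaces under the fixed map $v\mapsto(\omega(v)v,\ \omega(v)|\langle w^*,v\rangle|)$. Apply the VC bound and integrate over the levels. With high probability, uniformly in $w$, the sample average of $f_w$ is within $\lesssim RN^{-3/2}\|\Delta\|$ of $Ef_w(\tilde V)$. By (4), this error is $\lesssim N^{-1/2}\Xi$.

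(b) *Dropping $c'$.* Where $\omega(\tilde V)>0$, we have $|\tilde Z_1|\le|\tilde V_1|+\kappa\|\tilde\zeta\|\le2\tau(1+\|\tilde V\|)$. By Lemma 7(3) and (4),
$$|c'|\,E\omega(\tilde V)|\tilde Z_1|\lesssim\kappa\tau\|\Delta\|\lesssim N^{-0.2}\,\Xi.$$

(c) *Replacing $\omega(\tilde V)$ by $\omega(\tilde\zeta)$.* We have $\|\tilde V-\tilde\zeta\|\le\kappa\|\tilde\zeta\|$. So $\rho$ changes by a factor $1+O(\kappa)$, and $|v_1|/(1+\|v\|)$ changes by $O(\kappa)$. Thus $|\omega(\tilde V)-\omega(\tilde\zeta)|\le C(\kappa/\tau)\rho(\tilde Z_{-1})$. The expression multiplying the weight is at most $|\tilde\xi|$ in absolute value, so this error is at most $CN^{-0.1}\Xi$.

Together these give $J\le\delta^4\Xi/8$. With (6), this proves (5).

*Conclusion.* Put $r_1=8s/\delta$ and $c_1=c+c'\ge1/2$. We have $\rho(\tilde Z_{-1})\ge1/2$ when $\|\tilde Z\|\le R$, which fails with probability at most $\delta$. So (5) and Markov's inequality give $P(|\tilde\xi|>r_1)\le2\delta$. This includes the case $s=0$, in which $\tilde\xi=0$ almost surely. Fixing a suitable value $m_1$ of the second copy of $\xi$ gives $P(|\xi-m_1|>r_1)\le2\delta$. Finally, (2) gives $\mathcal L(Z_1,s)\le\delta^2$, so $\mathcal L(c_1Z_1,r_1)\le\lceil16/\delta\rceil\delta^2\le17\delta$. □

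## 8 Floating body of an ICA model

**Algorithm 1** Learning an ICA model

**Input:** Samples of $X$, accuracy $\epsilon$.
**Output:** An explicit ICA model $\hat X$.

1. Run Subroutines 2 and 3 to obtain an invertible affine map $X\mapsto Y$.
2. Estimate each marginal of $Y$ by its empirical law on $C\delta^{-2}\log(2n)$ fresh samples.
3. Return the image of the product of these laws under the inverse map.

A translation can be absorbed into the sources. If the first batch has a lower-dimensional affine hull, we complete the output with constant sources.

**Theorem 12** (Learning in halfspace distance)**.** *For every ICA model $X$ in $\mathbb R^n$, Algorithm 1 has time and sample complexity $(n/\epsilon)^{O(1/\epsilon^2)}$. It returns an ICA model $\hat X$ whose sources have $\mathrm{poly}(n/\epsilon)$ atoms. With probability at least $9/10$, $d(X,\hat X)\le C\epsilon$.*

*Proof.* The complexity is polynomial in $N$. Let $Y^\circ$ have independent coordinates with the same marginals as $Y$. By the DKW inequality, with high probability step 2 approximates $Y^\circ$ to within $n\delta=\epsilon$. So it suffices to show that $d(Y,Y^\circ)\le C\epsilon$. Fix $\theta$ and put
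$$T_{\mathcal I}=\sum_{i\in\mathcal I}\theta_i(c_iZ_i+m_i),\qquad T=T_{\mathcal I}+\|\theta_{\mathcal G}\|G,\qquad r=\sum_{i\in\mathcal I}|\theta_i|r_i+\epsilon\|\theta_{\mathcal G}\|.$$
By subadditivity of $\mathcal L$, independence and Lemma 11,
$$\mathcal L(T,r)\le\sum_{i\in\mathcal I}\mathcal L(c_iZ_i,r_i)+\mathcal L(G,\epsilon)\le18\epsilon.$$

Let $T'=T_{\mathcal I}+\langle\theta_{\mathcal G},P_0Z_{\mathcal G}\rangle$. Its two terms are independent, so Lemma 9 gives $d(T',T)\le C\epsilon$. In particular $\mathcal L(T',r)\le C\epsilon$. By Lemma 11, $|\langle\theta,Y\rangle-T'|\le r$ except with probability $2\epsilon$. Now (2) gives $d(\langle\theta,Y\rangle,T)\le C\epsilon$.

To treat $Y^\circ$, generate each of its coordinates from its own independent copy of $Z$. The term $T_{\mathcal I}$ keeps its law. The other term of $T'$ becomes a linear form in at most $n^2$ independent nearly Gaussian sources, still with coefficient norm $\|\theta_{\mathcal G}\|$. The same argument gives $d(\langle\theta,Y^\circ\rangle,T)\le C\epsilon$. Both bounds hold for all $\theta$ simultaneously. □

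**Theorem 13** (Depth in every ICA model)**.** *There is an algorithm that takes $(n/\epsilon)^{O(1/\epsilon^2)}$ samples of an arbitrary ICA model $X$ and has the following property with probability at least $9/10$. For every query $x\in\mathbb R^n$ it returns, in time $(n/\epsilon)^{\mathrm{poly}(1/\epsilon)}$, a number $p$ and a closed halfspace $H\ni x$ with*
$$|p-\mathrm{HD}(x;X)|\le\epsilon\quad\text{and}\quad P(X\in H)\le\mathrm{HD}(x;X)+\epsilon.$$

*Proof.* Compute $\hat X=\hat A\hat S$ by Theorem 12. Apply Theorem 5 to $\hat S$ and $\hat A^{-1}x$, and map the halfspace back by $\hat A$. Passing from $\hat X$ to $X$ changes every halfspace probability and every depth by $O(\epsilon)$. Rescale $\epsilon$. □

Taking the median of $O(\log(1/\beta))$ independent runs reduces the failure probability of the estimate $p$ to $\beta$, for all queries at once.

**Corollary 14.** *With the same complexity and success probability, one can:*

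1. *for any level $q\in(\epsilon,1-\epsilon)$, accept every point of $\Phi_{q-\epsilon}X$ and reject every point outside $\Phi_{q+\epsilon}X$;*
2. *find a point of depth at least $\sup_x\mathrm{HD}(x;X)-\epsilon$, if the samples are rational with at most $b$ bits. The time then has an extra factor $\mathrm{poly}(b)$.*

*Proof.* For part 1, estimate the depth to within $\epsilon/2$ and accept if the estimate is at least $1-q$. Correctness follows from (1).

For part 2, let $\beta>0$. The set $D_\beta=\{x:\mathrm{HD}(x;\hat X)\ge\beta\}$ is the intersection of the convex hulls of all subsets of the support of $\hat X$ with probability greater than $1-\beta$. It is therefore a polytope defined by inequalities of polynomial encoding length. Run the algorithm of Theorem 19 on $D_\beta$, answering a query $x$ with the halfspace $H$ of Theorem 5.

If the estimate of $P(\hat X\in H)$ is below $\beta-\epsilon$, then $H$ misses $D_\beta$ and separates $x$ from it. Otherwise $x$ has depth at least $\beta-3\epsilon$, and we stop. So whenever $D_\beta$ is nonempty, we find a point of depth at least $\beta-3\epsilon$. Try $\beta=\epsilon,2\epsilon,\dots,1$ and keep the largest success, or any point if there is none. Rescale $\epsilon$. □

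The error in part 1 is measured in the level because no Euclidean guarantee is possible in this generality. Already on the line, an arbitrarily small change of probabilities can move a quantile arbitrarily far. By the VC bound, Theorem 13 also approximates depth with respect to the sample itself.

## 9 Lower bounds

The first bound concerns statistical query algorithms (Appendix B). Algorithm 1 is not of this kind, so the bound is evidence, rather than proof, that its exponent is optimal. The construction is the Gaussian quadrature example of [DKS17].

**Theorem 15.** *Fix a sufficiently small $\epsilon>0$. A statistical query algorithm that estimates $\mathrm{HD}(0;X)$ to within $\epsilon$, with probability $2/3$ for every ICA model, needs $2^{n^{\Omega(1)}}$ queries or tolerance $n^{-\Omega(1/\epsilon^2)}$. The same holds for learning in halfspace distance.*

*Proof.* Let $k$ be the largest odd integer below $1/(16\epsilon^2)$. The Gauss–Hermite quadrature law with $k$ nodes is symmetric and has the same first $2k-1$ moments as $G$. It has an atom at zero of mass $(k-1)!!/k!!\ge k^{-1/2}$.

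Shift this law to the left by an amount so small that Theorem 20 applies with $D=2k-2$ and $\nu=n^{-k}$. Place it in a hidden direction, with independent Gaussians in the orthogonal directions. This is an ICA model. The origin has depth at most $\frac12-\frac1{2\sqrt k}<\frac12-2\epsilon$, whereas it has depth $\frac12$ for $\mathcal N(0,I)$. A depth estimate therefore solves the testing problem of Theorem 20. A learned distribution provides such an estimate with no further queries. □

**Theorem 16.** *Unless P = NP, no algorithm approximates depth to within $\epsilon$ for explicit product distributions in time polynomial in the input length and $1/\epsilon$.*

*Proof.* Take a loopless directed graph on $[n]$ with arcs numbered $1,\dots,m$. It is NP-hard to compute the largest number $a$ of arcs that point forward in an ordering of the vertices [Kar72]. Put $\lambda=1/(100mn^2)$ and $p=\lambda^2/(10n^3)$.

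Let $J_i$ equal $2$ with probability $\frac23(1-m\lambda)$ and $-1$ with probability $\frac13(1-m\lambda)$. For each arc $e$ it has one further outcome, of probability $\lambda$. That outcome is $4^e$ if $e$ leaves $i$, is $-4^e$ if $e$ enters $i$, and is 0 otherwise. Independently for each $i$, let $Y_i=J_i$ with probability $p$ and $Y_i=0$ otherwise. Up to an error in $[0,n^3p^3]$, the probability $P(\langle\theta,Y\rangle>0)$ equals
$$p(1-p)^{n-1}\sum_iP(\theta_iJ_i>0)+p^2(1-p)^{n-2}\sum_{i<l}P(\theta_iJ_i+\theta_lJ_l>0).\tag{7}$$

Call $\theta$ *balanced* if $0<\theta_i<2\theta_l$ for all $i,l$. For balanced $\theta$ the first sum is constant. The sign of $\theta_iJ_i+\theta_lJ_l$ depends on $\theta$ only when $J_i=-J_l\ne0$. So the second sum is a computable constant plus $\lambda^2$ times the number of arcs $(i,l)$ with $\theta_i>\theta_l$.

Every other $\theta$ gives a smaller value of (7) than a balanced one. If some $\theta_i\le0$, the first sum loses at least $1/4$ and the second gains at most $n^2$, which is a net loss. If $\theta$ is positive with $\theta_i\ge2\theta_l$, the second sum loses the outcome $(J_i,J_l)=(-1,2)$, of probability at least $1/5$. It can gain only from outcomes attached to arcs, which contribute at most $n^2m\lambda=1/100$.

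Let $\gamma=p^2(1-p)^{n-2}\lambda^2$. Then $1-\mathrm{HD}(0;Y)$ is a computable constant plus $\gamma a$, with error at most $n^3p^3\le\gamma/9$. Accuracy $\epsilon=\gamma/4$ determines $a$. □

The last result shows that Theorem 13 does not extend to rectangular mixing matrices. Exact $l_\alpha$ minimization for $\alpha<1$ is known to be NP-hard [GJY11]. We need a gap, and amplify it by products in the manner of [ABSS97].

**Theorem 17.** *Fix $\alpha\in(0,1)$ and $\epsilon<1/4$. Let $X=AS$, where $A$ is a given $n\times m$ integer matrix of rank $n$ and the $S_j$ are iid standard symmetric $\alpha$-stable variables. It is NP-hard to approximate $\mathrm{HD}(x;X)$ to within $\epsilon$.*

All these depths lie in $[0,\frac12]$, so the constant answer $\frac14$ already has error at most $\frac14$.

*Proof.* Let $a_j$ be the columns of $A$. For $x\ne0$ define
$$\mu(A,x)=\min\Big\{\sum_j|\langle a_j,\theta\rangle|^\alpha:\langle\theta,x\rangle=1\Big\}.$$
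Since $\langle\theta,X\rangle$ has the law of $\|A^T\theta\|_\alpha S_1$, we have $\mathrm{HD}(tx;X)=P(S_1\ge t\mu^{-1/\alpha})$ for $t>0$. This decreases from $\frac12$ to 0 as $t$ grows. Comparing depth estimates with $\frac14$ as $t$ ranges over powers of 2 therefore locates $\mu$ within a factor depending only on $\alpha$ and $\epsilon$. We show that every constant factor is NP-hard.

Let a graph without isolated vertices have $m_0$ edges. Put $\psi(u)=|u|^\alpha+|1-u|^\alpha$ and $c_\alpha=1-2^{\alpha-1}$, and fix an integer $K\ge1/c_\alpha$. Consider
$$f(u)=\sum_{\{i,l\}\text{ an edge}}\Big(|u_i+u_l-1|^\alpha+K\psi(u_i)+K\psi(u_l)\Big).$$
Replacing the constant 1 by a variable $\theta_0$ and repeating columns, we can write $\min f=\mu(A,e_0)$ with $A$ of full row rank.

If a real number $u$ is at distance $r$ from $\{0,1\}$, then $\psi(u)\ge1+c_\alpha r^\alpha$. This is clear outside $[0,1]$. Inside, use $(1-r)^\alpha\ge1-r$ and $r\le2^{\alpha-1}r^\alpha$. Rounding each $u_i$ to the nearer of 0 and 1 increases $|u_i+u_l-1|^\alpha$ by at most $r_i^\alpha+r_l^\alpha$, so it does not increase $f$. Hence
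$$\mu=(2K+1)m_0-\mathrm{maxcut}.$$
The maximum cut is at least $m_0/2$ and is NP-hard to approximate within some constant factor [Hås01]. So $\mu$ is NP-hard to approximate within some factor $1+c$, where $c=c(\alpha)>0$.

Finally, $\mu(A\otimes A',x\otimes x')=\mu(A,x)\mu(A',x')$. Products of minimizers give one inequality. For the other, if a matrix $\Theta$ satisfies $x^T\Theta x'=1$, then
$$\sum_{j,l}|a_j^T\Theta a_l'|^\alpha\ge\mu(A',x')\sum_j|a_j^T\Theta x'|^\alpha\ge\mu(A',x')\,\mu(A,x).$$
A fixed tensor power turns the factor $1+c$ into any prescribed constant. □

For $\alpha\ge1$ the minimization defining $\mu$ is convex. The complexity of depth for these stable laws therefore changes exactly at $\alpha=1$.

## A Classical inequalities and the ellipsoid method

**Theorem 18.** *Let $Z_1,\dots,Z_n$ be independent real random variables with sum $Z$.*

(a) *([Ess68]; [Pet75, Chapter III].) If $Z_i'$ are independent copies, then $\mathcal L(Z,1)\le C\big(\sum_iE\min\{1,(Z_i-Z_i')^2\}\big)^{-1/2}$.*

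(b) *([Gol10].) If $\sigma^2=\mathrm{Var}\,Z\in(0,\infty)$, then $Z$ and $EZ+\sigma G$ can be coupled at expected distance at most $C\sigma^{-2}\sum_iE|Z_i-EZ_i|^3$.*

(c) *([LeC60].) Let $\nu$ be the sum of the laws of the $Z_i$ restricted to $\mathbb R\setminus\{0\}$. The total variation distance between $Z$ and $\Pi_\nu$ is at most $\sum_iP(Z_i\ne0)^2$.*

(d) *(Smoothing inequality; [Pet75, Chapter V].) For any real variable $V$ with characteristic function $\varphi_V$, and any $T>0$,*
$$d(V,G)\le C\int_{-T}^T\frac{|\varphi_V(t)-e^{-t^2/2}|}{|t|}\,dt+\frac CT.$$

**Theorem 19** ([GLS88, Theorem 6.4.1])**.** *Let a polyhedron in $\mathbb R^n$ be defined by rational inequalities, each of encoding length at most a known $b$, and be given by a strong separation oracle. One can find a point in it, or assert that it is empty, in oracle-polynomial time in $n$ and $b$.*

## B Statistical queries

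A statistical query with tolerance $\tau$ names a function $f:\mathbb R^n\to[-1,1]$ and receives an arbitrary number within $\tau$ of $Ef(X)$. The following is the main theorem of [DKRS24], with their parameters $m=1$, $\lambda=1/2$ and $c=1/16$.

**Theorem 20.** *Fix an even integer $D$ and let $n$ be large. Let $0<\nu<2$, and let a real variable $V$ satisfy $|Ef(V)-Ef(G)|\le\nu$ for every polynomial $f$ of degree at most $D$ with $Ef(G)^2=1$. Consider the distribution that has the law of $V$ along a uniformly random hidden direction and is an independent standard Gaussian on the orthogonal complement. A statistical query algorithm that distinguishes it from $\mathcal N(0,I)$ with probability $2/3$ needs $2^{n^{\Omega(1)}}$ queries or a query of tolerance at most $O_D(n^{-D/16})+(1+o(1))\nu$.*
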